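\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=2.2cm]{geometry}
\usepackage[colorlinks,citecolor=blue,urlcolor=blue]{hyperref}

\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{corollary}{Corollary}[section]
\theoremstyle{remark}
\newtheorem{remark}{Remark}[section]
\newtheorem{example}{Example}[section]

\newcommand{\dd}{\mathrm{d}}
\newcommand{\bR}{\mathbb{R}}
\newcommand{\bE}{\mathbb{E}}
\newcommand{\bP}{\mathbb{P}}
\newcommand{\one}{\mathbf{1}}

\begin{document}
\title{A Short Proof of the Transition Density Formula\\ for a Diffusion with Two Distinct Dynamics}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\noindent{\bf Abstract:} We consider a diffusion on the line whose drift and diffusion coefficients take one pair of constant values below a threshold and another pair above it. We give a short proof of the formula of Chen, Wu and Zhou for its transition density, for all real drifts, positive diffusion coefficients, initial states and positive times. It\^o's formula, applied to one elementary function, shows that the potential measure on a half-line is a convolution, and its two terms are inverted with the same first passage density. The proof uses no Markov property, exit problem or local time of the process. The same function also proves the optimality of McNamara's rule for maximizing the probability of finishing above a level, when the controller switches between two dynamics with different positive diffusion coefficients.

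\section{Introduction}

This paper concerns the diffusion that arises in a control problem of McNamara \cite{McN}. A controller, such as a forager with two kinds of prey, may switch at any moment between two drift-diffusion pairs, and wants the state to finish above a given level. After a linear change of frame, the optimally controlled state solves the stochastic differential equation (SDE)
\begin{equation}\label{sde}
\dd X_t=(\mu_1\one_{\{X_t\le a\}}+\mu_2\one_{\{X_t>a\}})\dd t+(\sigma_1\one_{\{X_t\le a\}}+\sigma_2\one_{\{X_t>a\}})\dd B_t,
\end{equation}
where $a,\mu_1,\mu_2\in\bR$ and $\sigma_1,\sigma_2>0$. The value of the problem is therefore determined by the law of $X_t$.

Two special cases are classical. For $\sigma_1=\sigma_2$ the law was studied by Bene\v{s} et al.\ \cite{BSW}, and Karatzas and Shreve \cite{KS84} derived it from the joint density of Brownian motion, its local time and its occupation time. The case $\mu_1=\mu_2=0$ is the oscillating Brownian motion of Keilson and Wellner \cite{KW}.

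The density for general coefficients is the main theorem of Chen, Wu and Zhou \cite[Theorem 4.3]{CWZ}. They construct two fundamental solutions, solve the exit problem for $X$, and find the potential measure by a perturbation argument based on the strong Markov property and on killed Brownian motion. They then invert the Laplace transform, treating separately the possible orders of the threshold, the initial state and the final state. Their method has been extended to skew Brownian motion with two drifts by Ahmadi and Zhou \cite{AZ}, and to potential measures with several thresholds by Ji et al.\ \cite{JLZ}.

There are two other routes to the formula. One rescales $X$ into a skew Brownian motion with two drifts and integrates its joint density with the local time, the occupation time and the last zero, which Gairat and Shcherbakov \cite{GS} obtained by random walk approximation. The other appeals to the general theory of linear diffusions \cite[Chapter II]{BS}, which expresses the Green function through the speed measure, the two fundamental solutions and their Wronskian. Both solutions must be continued across the threshold, as in Mordecki and Salminen \cite{MS} for $\sigma_1=\sigma_2$, and their product must be rearranged before it can be inverted. See also the account in \cite{AZ} of Borodin's analytic computation of the potential measure in the skew case.

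Our aim is a proof that needs none of this machinery. We fix the half-line that contains the \emph{final} state and take a Laplace transform in that variable. The transform is then given, for all initial states at once, by a sum of two elementary functions whose corners at the threshold cancel; see \eqref{f}. No fundamental solution has to be continued across the threshold, and the answer appears directly as the two terms of the density. The whole proof consists of Lemma \ref{ito}, Theorem \ref{pot} and Theorem \ref{main}. It includes the continuity estimate needed to pass from almost every time to every time.

Some ingredients are borrowed. Identifying a resolvent by applying It\^o's formula to a piecewise smooth function is a standard device, used for instance to prove Kac's formula \cite[Section 4.4]{KS}. Exponential test functions are familiar from the study of reflected processes, as in Kella and Whitt \cite{KeW}. The inversion \eqref{Klap} of the second term is the one used in \cite{CWZ}. The theorems themselves are known, and our contribution is the shorter argument.

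Section 2 fixes the notation and the tools. Section 3 computes the potential measure, and Section 4 deduces the transition density. Section 5 records the classical cases. Section 6 is not needed for the density. It proves the control theorem \cite[Theorem 6.1]{CWZ}, including the optimality statement that is quoted there from \cite{McN}.

\section{Preliminaries}

We work on a filtered probability space that satisfies the usual conditions and carries a Brownian motion $B$. Equation \eqref{sde} has a unique strong solution for each initial state (Le Gall \cite{LG}), and we write $\bP_x$ and $\bE_x$ when $X_0=x$. Since $X-a$ solves \eqref{sde} with threshold $0$, we take $a=0$ unless stated otherwise.

Put $y^\pm:=\max(\pm y,0)$. Let $i(y):=1$ for $y\le0$ and $i(y):=2$ for $y>0$. For $i=1,2$ write
\[
L_i:=\frac{\sigma_i^2}{2}\frac{\dd^2}{\dd y^2}+\mu_i\frac{\dd}{\dd y},\qquad
\nu_i:=\frac{2\mu_i}{\sigma_i^2},\qquad
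n_i(t;y):=\frac{1}{\sqrt{2\pi\sigma_i^2t}}\exp\Big(-\frac{(y-\mu_it)^2}{2\sigma_i^2t}\Big).
\]
For $q>0$ define the positive numbers
\[
\alpha:=\frac{\sqrt{\mu_1^2+2q\sigma_1^2}-\mu_1}{\sigma_1^2},\qquad
\beta:=\frac{\sqrt{\mu_2^2+2q\sigma_2^2}+\mu_2}{\sigma_2^2},\qquad
\gamma:=\beta-\nu_2 .
\]
They are chosen so that
\begin{equation}\label{roots}
(q-L_1)e^{\alpha y}=0,\qquad
(q-L_2)e^{-\lambda y}=\frac{\sigma_2^2}{2}(\beta-\lambda)(\gamma+\lambda)e^{-\lambda y},\quad\lambda\in\bR.
\end{equation}

We use two facts about Laplace transforms. The first is uniqueness: two measures on $[0,\infty)$ coincide if their transforms are finite and equal on a half-line. The second is that the first passage density
\[
h(t;x,\mu):=\frac{|x|}{\sqrt{2\pi t^3}}\exp\Big(-\frac{(x+\mu t)^2}{2t}\Big)
\]
satisfies $\int_0^\infty e^{-qt}h(t;x,\mu)\dd t=e^{-(\mu+\sqrt{\mu^2+2q})x}$ for $x>0$ and $\mu\in\bR$; see \cite[p.~197]{KS}. With
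\[
h_1(t;c):=h\Big(t;\frac{c}{\sigma_1},-\frac{\mu_1}{\sigma_1}\Big),\qquad
h_2(t;c):=h\Big(t;\frac{c}{\sigma_2},\frac{\mu_2}{\sigma_2}\Big),
\]
this reads
\begin{equation}\label{hlap}
\int_0^\infty e^{-qt}h_1(t;c)\dd t=e^{-\alpha c},\qquad
\int_0^\infty e^{-qt}h_2(t;c)\dd t=e^{-\beta c},\qquad c>0.
\end{equation}

The following form of It\^o's formula is standard. We include a proof to show that only the $C^2$ formula is needed.

\begin{lemma}\label{ito}
Let $\dd Y_t=\mu(t)\dd t+\sigma(t)\dd B_t$ and $Y_0=x$, where $\mu(\cdot)$ and $\sigma(\cdot)>0$ are bounded and progressively measurable. Then $Y_t\ne0$ for $\dd t\otimes\dd\bP$-almost every $(t,\omega)$. If $f\in C^1(\bR)\cap C^2(\bR\setminus\{0\})$, the functions $f,f',f''$ are bounded and the limits $f''(0\pm)$ exist, then for $q>0$,
\begin{equation}\label{dynkin}
f(x)=\bE\int_0^\infty e^{-qt}\Big[qf(Y_t)-\mu(t)f'(Y_t)-\frac{\sigma(t)^2}{2}f''(Y_t)\Big]\dd t .
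\end{equation}
\end{lemma}

\begin{proof}
If $f$ is also $C^2$ at $0$, apply It\^o's formula to $e^{-qt}f(Y_t)$, take expectations and let $t\to\infty$. In general, use this for the $C^2$ function $y\mapsto\varepsilon^{-1}\int_y^{y+\varepsilon}f$ and let $\varepsilon\to0+$ or $\varepsilon\to0-$. By bounded convergence, \eqref{dynkin} holds with $f''(0)$ read as $f''(0+)$, and also with $f''(0)$ read as $f''(0-)$. Subtracting the two identities for $f(y)=y|y|e^{-y^2}$ gives $\bE\int_0^\infty e^{-qt}\sigma(t)^2\one_{\{Y_t=0\}}\dd t=0$, which proves the first assertion.
\end{proof}

\section{Distribution of $X$ at an exponential time}

Let $U_q(x,\dd z):=\int_0^\infty e^{-qt}\bP_x(X_t\in\dd z)\dd t$ be the potential measure. Thus $qU_q(x,\cdot)$ is the law of $X$ at an independent exponential time of rate $q$. By symmetry it will be enough to know it on $(0,\infty)$. Put
\[
g(y):=e^{-\alpha y^--\beta y^+}.
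\]

\begin{theorem}\label{pot}
Let $a=0$. For all $q>0$ and $x\in\bR$ we have, on $\{z>0\}$,
\begin{equation}\label{U}
U_q(x,\dd z)=\frac{2}{\sigma_2^2}\bigg[\int_0^{x^+\wedge z}e^{-\beta(x-m)-\gamma(z-m)}\dd m+\frac{g(x)e^{-\gamma z}}{\alpha+\beta}\bigg]\dd z .
\end{equation}
\end{theorem}

\begin{proof}
For $\lambda\ge0$ with $\lambda\neq\beta$, let
\begin{equation}\label{f}
f_\lambda(y):=\frac{e^{-\lambda y^+}-e^{-\beta y^+}}{\beta-\lambda}+\frac{g(y)}{\alpha+\beta}.
\end{equation}
At $y=0$ the slope of the first term jumps by $+1$ and the slope of the second jumps by $-1$. Hence $f_\lambda\in C^1(\bR)$, and the other conditions of Lemma \ref{ito} are clear. By \eqref{roots},
\begin{equation}\label{ode}
(q-L_{i(y)})f_\lambda(y)=\frac{\sigma_2^2}{2}(\gamma+\lambda)e^{-\lambda y}\one_{\{y>0\}},\qquad y\ne0,
\end{equation}
so the lemma gives
\begin{equation}\label{key}
\int_{(0,\infty)}e^{-\lambda z}\,U_q(x,\dd z)=\frac{2}{\sigma_2^2}\cdot\frac{1}{\gamma+\lambda}\cdot f_\lambda(x).
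\end{equation}
As functions of $\lambda$, the last two factors are the Laplace transforms of the measures
\[
e^{-\gamma m}\one_{\{m>0\}}\dd m\qquad\text{and}\qquad
e^{-\beta(x-m)}\one_{\{0<m<x\}}\dd m+\frac{g(x)}{\alpha+\beta}\,\delta_0(\dd m),
\]
where $\delta_0$ is the unit mass at $0$. The bracket in \eqref{U} is the density of their convolution.
\end{proof}

\section{The transition density}

For $t>0$ and $u,v\ge0$ define
\begin{equation}\label{K}
K(t;u,v):=\int_0^\infty\!\!\int_0^t h_1(t-\tau;u+b)\,h_2(\tau;v+b)\,\dd\tau\,\dd b .
\end{equation}
The next result is \cite[Theorem 4.3]{CWZ}, with its four cases written as one formula; see Remark \ref{four}.

\begin{theorem}\label{main}
Let $\mu_1,\mu_2\in\bR$ and $\sigma_1,\sigma_2>0$. For $t>0$ and $x,z\in\bR$, put $i=i(z)$ and
\begin{equation}\label{p}
p(t;x,z):=n_i(t;z-x)\Big(1-e^{-2(xz)^+/(\sigma_i^2t)}\Big)+\frac{2}{\sigma_i^2}\,e^{\nu_iz}\,K(t;x^-+z^-,\,x^++z^+).
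\end{equation}
For every threshold $a\in\bR$, every $x\in\bR$ and every $t>0$, the solution of \eqref{sde} satisfies
\[
\bP_x(X_t\in\dd z)=p(t;x-a,z-a)\,\dd z .
\]
\end{theorem}

\begin{proof}
Take $a=0$. We first show that
\begin{equation}\label{claim}
U_q(x,\dd z)=\Big(\int_0^\infty e^{-qt}p(t;x,z)\dd t\Big)\dd z,\qquad q>0.
\end{equation}

\emph{Step 1: the half-line $z>0$.} By Tonelli's theorem and \eqref{hlap},
\begin{equation}\label{Klap}
\int_0^\infty e^{-qt}K(t;u,v)\dd t=\int_0^\infty e^{-\alpha(u+b)-\beta(v+b)}\dd b=\frac{e^{-\alpha u-\beta v}}{\alpha+\beta}.
\end{equation}
Since $\gamma=\beta-\nu_2$, the second term of \eqref{p} transforms into the second term of \eqref{U}.

Both first terms vanish if $x\le0$. If $0<m<x\wedge z$, then by \eqref{hlap} the integrand $\frac{2}{\sigma_2^2}e^{-\beta(x-m)-\gamma(z-m)}$ is the transform of
\begin{equation}\label{exact}
\frac{2}{\sigma_2^2}e^{\nu_2(z-m)}h_2(t;x+z-2m)=n_2(t;z-x)\,\frac{\partial}{\partial m}e^{-2(x-m)(z-m)/(\sigma_2^2t)}.
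\end{equation}
The equality holds because $(x+z-2m+\mu_2t)^2=(z-x-\mu_2t)^2+4(z-m)(x-m+\mu_2t)$. Integrating \eqref{exact} over $0<m<x\wedge z$ gives the first term of \eqref{p}.

\emph{Step 2: the half-line $z\le0$.} By Lemma \ref{ito}, $X$ spends no time at $0$. Hence $U_q(x,\{0\})=0$, and $-X$ solves \eqref{sde}, driven by $-B$, with the pair $(-\mu_2,\sigma_2)$ below $0$ and the pair $(-\mu_1,\sigma_1)$ above $0$. This change of parameters exchanges $h_1$ and $h_2$. Together with $(x,z)\mapsto(-x,-z)$, it therefore leaves \eqref{p} unchanged for $z\ne0$. Step 1, applied to $-X$, completes the proof of \eqref{claim}.

\emph{Step 3: every $t>0$.} We check that $K$ is finite and continuous on $(0,\infty)\times[0,\infty)^2$. Fix $N>1$. Since $(c\pm\mu_js)^2\ge c^2/2-\mu_j^2s^2$ and $\xi e^{-\xi^2/8}$ is bounded, there are $C,\varepsilon>0$ such that
\[
h_j(s;c)\le Cs^{-1}e^{-\varepsilon c^2/s},\qquad 0<s\le N,\quad c\ge0,\quad j=1,2.
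\]
Substitute $\tau=t\theta$ in \eqref{K}. For $1/N\le t\le N$ and $u,v\ge0$, the new integrand is continuous in $(t,u,v)$ and is at most
\[
\frac{C^2N}{\theta(1-\theta)}\exp\Big(-\frac{\varepsilon b^2}{N\theta(1-\theta)}\Big).
\]
The integral of this bound over $b>0$ is a constant times $(\theta(1-\theta))^{-1/2}$, which is integrable over $0<\theta<1$. So dominated convergence applies.

Now let $\varphi\ge0$ be continuous with compact support. The functions $t\mapsto\bE_x\varphi(X_t)$ and $t\mapsto\int\varphi(z)p(t;x,z)\dd z$ are continuous on $(0,\infty)$, and by \eqref{claim} they have the same finite Laplace transform. Hence they agree for every $t>0$.
\end{proof}

\begin{remark}\label{four}
To recover the notation of \cite[(4.8) and (4.9)]{CWZ}, put $H_j(t;c):=h(t;c/\sigma_j,\mu_j/\sigma_j)$ for $c\in\bR$. The definition of $h$ gives
\[
h_1(t;c)=H_1(t;-c)=e^{\nu_1c}H_1(t;c),\qquad h_2(t;c)=H_2(t;c)=e^{-\nu_2c}H_2(t;-c).
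\]
So the second term of \eqref{p} is $2/\sigma_i^2$ times
\[
\begin{cases}
\int_0^\infty\!\int_0^t e^{\nu_2z+\nu_1b}H_1(t-\tau;b)H_2(\tau;z+x+b)\,\dd\tau\,\dd b, & x\ge0,\ z>0,\\[3pt]
\int_0^\infty\!\int_0^t e^{\nu_1b}H_1(t-\tau;b-z)H_2(\tau;x+b)\,\dd\tau\,\dd b, & x\ge0,\ z<0,\\[3pt]
\int_{-\infty}^0\!\int_0^t e^{\nu_1z+\nu_2b}H_2(t-\tau;b)H_1(\tau;z+x+b)\,\dd\tau\,\dd b, & x<0,\ z<0,\\[3pt]
\int_{-\infty}^0\!\int_0^t e^{\nu_2b}H_2(t-\tau;b-z)H_1(\tau;x+b)\,\dd\tau\,\dd b, & x<0,\ z>0,
\end{cases}
\]
where the last two lines use the substitution $(b,\tau)\mapsto(-b,t-\tau)$. The first term of \eqref{p} equals $n_i(t;z-x)-e^{-\nu_ix}n_i(t;z+x)$ if $xz\ge0$, and it vanishes otherwise. These are the expressions in \cite{CWZ}. The value assigned to a density at the single point $z=0$ is immaterial.
\end{remark}

\begin{remark}
The function in \eqref{exact} is the classical joint density of the minimum $m$ and the endpoint $z$ of a Brownian motion with drift started at $x$. This explains the identity, although the proof does not use the interpretation.
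\end{remark}

The continuity of $K$ also gives the regularity statements \cite[Corollaries 4.1 and 4.2]{CWZ}.

\begin{corollary}\label{cont}
The function $p$ is jointly continuous on $\{t>0,\ x\in\bR,\ z\neq0\}$, and
\[
p(t;x,0+)-p(t;x,0-)=2\Big(\frac1{\sigma_2^2}-\frac1{\sigma_1^2}\Big)K(t;x^-,x^+).
\]
In particular, $p(t;x,\cdot)$ is continuous on $\bR$ exactly when $\sigma_1=\sigma_2$.
\end{corollary}

\begin{proof}
The function $K$ is continuous and positive, and the first term of \eqref{p} tends to $0$ as $z\to0$.
\end{proof}

\section{Examples}

\begin{example}
For $\sigma_1=\sigma_2=1$, the expressions in Remark \ref{four} give the density of Brownian motion with two-valued drift found in \cite{KS84}.
\end{example}

\begin{example}
For $\mu_1=\mu_2=0$ we have $\alpha=\sqrt{2q}/\sigma_1$ and $\beta=\sqrt{2q}/\sigma_2$. The inner integral in \eqref{K} is then $h(t;(u+b)/\sigma_1+(v+b)/\sigma_2,0)$, by \eqref{hlap}. Integration in $b$ yields
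\[
K(t;u,v)=\frac{\sigma_1\sigma_2}{\sigma_1+\sigma_2}\,\frac{1}{\sqrt{2\pi t}}\exp\Big(-\frac{(u/\sigma_1+v/\sigma_2)^2}{2t}\Big),
\]
and \eqref{p} becomes the density of oscillating Brownian motion \cite{KW}.
\end{example}

\section{The control problem}

Fix $T>0$, $a\in\bR$ and two pairs of real numbers $(\underline\mu,\underline\sigma)$ and $(\overline\mu,\overline\sigma)$ with $0<\underline\sigma<\overline\sigma$. A control is a progressively measurable process $(\mu(t),\sigma(t))_{0\le t\le T}$ whose value is always one of these pairs. The state and the value function are given by
\[
\dd X^\sigma_t=\mu(t)\dd t+\sigma(t)\dd B_t,\qquad X_0^\sigma=x,\qquad V(x):=\sup\bP(X^\sigma_T\ge a),
\]
where the supremum is over all controls. As in \cite{CWZ}, we pass to a moving frame in which drift is proportional to the diffusion coefficient. Put
\begin{equation}\label{par}
\rho:=\frac{\overline\mu\,\underline\sigma-\underline\mu\,\overline\sigma}{\overline\sigma-\underline\sigma},\qquad
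(\mu_1,\sigma_1):=(\overline\mu+\rho,\overline\sigma),\qquad
(\mu_2,\sigma_2):=(\underline\mu+\rho,\underline\sigma).
\end{equation}
Then $\mu_1/\sigma_1=\mu_2/\sigma_2=\kappa$, where $\kappa:=(\overline\mu-\underline\mu)/(\overline\sigma-\underline\sigma)$.

\begin{theorem}
For $0<\underline\sigma<\overline\sigma$, it is optimal to use $(\overline\mu,\overline\sigma)$ when $X^\sigma_t\le a+\rho(T-t)$ and $(\underline\mu,\underline\sigma)$ otherwise. Moreover,
\[
V(x)=\int_0^\infty p(T;x-a-\rho T,z)\dd z,
\]
where $p$ is given by \eqref{p} with the parameters \eqref{par}.
\end{theorem}

\begin{proof}
Let $W(t,y):=\int_0^\infty p(t;y,z)\dd z$. By Corollary \ref{cont} and Scheff\'e's lemma, $W$ is continuous on $(0,\infty)\times\bR$. Given a control, extend it by a constant pair after time $T$ and put $Y_t:=X_t^\sigma-a-\rho(T-t)$. Then
\[
\dd Y_t=\sigma(t)(\kappa\,\dd t+\dd B_t),\qquad Y_0=y_0:=x-a-\rho T,\qquad Y_T=X^\sigma_T-a .
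\]
Under the stated rule, the equation for $Y$ on $[0,T]$ is \eqref{sde} with threshold $0$. It has a strong solution, so the rule is a control, and by Theorem \ref{main} its payoff is $W(T,y_0)$. It remains to show that $\bP(Y_T\ge0)\le W(T,y_0)$ for every control.

Let $F:=2f_0/(\sigma_2^2\gamma)$, with $f_0$ as in \eqref{f}. By \eqref{key}, $F(y)=\int_0^\infty e^{-qt}W(t,y)\dd t$. For the parameters \eqref{par} we have $\sigma_2\gamma=\sigma_1\alpha$ and $2\kappa=\sigma_2\beta-\sigma_1\alpha$. Hence $F'=2g/(\sigma_1\sigma_2(\alpha+\beta))$, so that $F''=\alpha F'$ below $0$ and $F''=-\beta F'$ above $0$. Therefore
\[
(L_1-L_2)F=\frac{\sigma_1-\sigma_2}{2}\big[(\sigma_1+\sigma_2)F''+(\sigma_2\beta-\sigma_1\alpha)F'\big]
=\begin{cases}(\sigma_1-\sigma_2)g/\sigma_1,&y<0,\\ -(\sigma_1-\sigma_2)g/\sigma_2,&y>0.\end{cases}
\]
Since $\sigma_1>\sigma_2$, this and \eqref{ode} give
\[
(q-L_j)F(y)=\one_{\{y>0\}}+\Big|\frac{\sigma_j}{\sigma_{i(y)}}-1\Big|\,g(y),\qquad y\neq0,\quad j=1,2.
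\]
Write $w_s:=|\sigma(s)/\sigma_{i(Y_s)}-1|$. By Lemma \ref{ito},
\[
\int_0^\infty e^{-qt}W(t,y_0)\dd t=\int_0^\infty e^{-qt}\bP(Y_t>0)\dd t+\bE\int_0^\infty e^{-qs}w_s\,g(Y_s)\dd s,\qquad q>0.
\]
For $y\ne0$, \eqref{hlap} shows that $g(y)$ is the Laplace transform of $h_{i(y)}(\,\cdot\,;|y|)$. By Tonelli's theorem and uniqueness, for almost every $t>0$,
\[
W(t,y_0)=\bP(Y_t>0)+\bE\int_0^t w_s\,h_{i(Y_s)}(t-s;|Y_s|)\dd s\ \ge\ \bP(Y_t>0).
\]
Apply this inequality to $Y+\varepsilon$ with $\varepsilon>0$, along times $t_k\to T$ at which it holds. Continuity of the paths and Fatou's lemma give
\[
\bP(Y_T\ge0)\le\liminf_{k\to\infty}\bP(Y_{t_k}+\varepsilon>0)\le W(T,y_0+\varepsilon).
\]
Letting $\varepsilon\to0$ completes the proof.
\end{proof}

\end{document}
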